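# Black-Box Approximation Schemes for a Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C=(c_{ij})$ be a non-negative matrix with $n$ columns and any number of rows, and let $z(S)=\sum_i\max_{j\in S}c_{ij}$. We ask how many exact values of $z$ are needed to find a set of $K$ columns whose value is at least $1-\varepsilon$ times the maximum. Only function values are counted, and computation is unrestricted. We show that for each fixed $\varepsilon>0$ a deterministic algorithm needs only $2^{\tilde O(K^{1/3})}$ values, and that $2^{\tilde O(n^{1/5})}$ values suffice for every $K$. Here $\tilde O$ hides powers of $\log n$. For general submodular functions, exponentially many values are needed to exceed $(e-1)/e$ by a constant. When $K\ge n/\log n$, a randomized algorithm needs only polynomially many values. We also show that a deterministic approximation scheme that chooses all of its sets in advance needs $2^{\Omega(\sqrt K)}$ values when $n\ge30K^2$. Whether polynomially many values suffice for every $K$ remains open.

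---

Cornuéjols, Nemhauser and Wolsey [6] asked what can be achieved for a location problem by algorithms that see only its objective function. The data are a non-negative $m\times n$ matrix $C$ with column set $N=\{1,\dots,n\}$, $n\ge2$, and a positive integer $K\le n$. With

$$z(S)=\sum_{i=1}^m\max_{j\in S}c_{ij},\qquad z(\emptyset)=0,\tag{1}$$

the problem is to find a set attaining

$$Z=\max\{z(S):S\subseteq N,\ |S|=K\}.\tag{2}$$

A *black-box algorithm* knows $n$ and $K$ and may ask for the exact value of $z$ on any subset of $N$. It has no other access to $C$. Its *performance measure* is the infimum, over all instances, of the fraction of $Z$ that it achieves.

The greedy algorithm is of this kind and has performance measure $(e-1)/e$ [5]. It is proved in [6] that exact optimization takes $\binom nK-1$ values. In the hard instances of [6], however, every feasible set is nearly optimal. The cost of performance measures between $(e-1)/e$ and $1$ was left undetermined.

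This paper shows that every fixed performance measure below $1$ can be reached with far fewer than exponentially many values, for every non-negative matrix. The main result, in Section 2, is a deterministic black-box algorithm with performance measure at least $1-\varepsilon$ that uses

$$2^{O(\varepsilon^{-3}K^{1/3}\log^{7/2}n)}$$

values. A second algorithm, suited to large $K$, allows $K^{1/3}$ to be replaced by $n^{1/5}$. A third, which is randomized, uses polynomially many values when $\varepsilon$ is fixed and $K\ge n/\log n$. None of these bounds depends on $m$ or on the entries of $C$.

The classical method of approximate inclusion–exclusion gives a bound with $K^{1/2}$ in the exponent. Section 3 shows that, when $n\ge30K^2$, this power of $K$ cannot be lowered by any deterministic approximation scheme that chooses its sets in advance. The main algorithm therefore depends on adapting to the values it has seen.

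These results have two limitations. First, they concern information rather than running time. The algorithms perform exponential computations, and no algorithm that exceeds $(e-1)/e$ by a constant runs in polynomial time unless P = NP [8]. Second, they fall short of deciding whether polynomially many values can give such an improvement for all $K$ at once. They do show that the exponential lower bound for submodular functions is false for problem (2), and that any lower bound for it must be at most $2^{\tilde O(n^{1/5})}$.

## 1. WHAT FUNCTION VALUES DETERMINE

The function (1) is submodular and nondecreasing. For arbitrary functions with these properties, Nemhauser and Wolsey [12] showed that polynomially many values cannot give a performance measure above $(e-1)/e$. In fact exponentially many values are needed [15]. Filmus, Schwartz and Smal [9] prove an exponential lower bound, at a constant ratio below $1$, when $K$ is a fixed fraction of $n$.

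More is known for the functions (1), which are the weighted coverage functions.

- Chakrabarty and Huang [3] reconstruct such a function from a number of values that is $O(mn^2)$ in our notation. This settles the case, raised in [6], in which $m$ is polynomial in $n$. It gives no useful bound when $m$ is exponential.
- By approximate inclusion–exclusion, due to Linial and Nisan [10], the values on sets of size $O(\sqrt K\log(1/\varepsilon))$ determine the value of every $K$-set within a factor $1\pm\varepsilon$. See also [14]. The resulting bound $n^{O(\sqrt K\log(1/\varepsilon))}$ is the best we know of that is independent of $m$. For fixed $\varepsilon$, our main theorem improves on it once $K$ exceeds a fixed power of $\log n$.
- Diakonikolas, Kane and Ren [7] and Chen, Patel and Servedio [4] pass the analogous square-root bound for agnostic learning of disjunctions, reaching $2^{\tilde O(n^{1/3})}$. They use general statistical queries or random examples, which a black-box algorithm does not have. We share with them the idea of applying a Chebyshev polynomial only after the range on which it must be accurate has been reduced.

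We first rewrite (1). For nonempty $T\subseteq N$, let $\mu(T)$ be the sum over the rows $i$ of the length of the set of $\tau>0$ for which $\{j:c_{ij}\ge\tau\}=T$. Then

$$z(S)=\mu\{T:T\cap S\ne\emptyset\}.\tag{3}$$

Conversely, every non-negative measure on the subsets of $N$ arises from a matrix. Take one row for each $T$, with entry $\mu(T)$ in the columns of $T$ and zero elsewhere.

We regard the following as functions of $T$:

$$x_j=\mathbf 1[j\in T],\qquad x_A=\prod_{j\in A}x_j,\qquad \varphi_A=\prod_{j\in A}(1-x_j).$$

Thus $\varphi_A$ indicates that $T$ misses $A$. A *polynomial* means a polynomial in $x_1,\dots,x_n$. For a vector $w$ we write $w(T)=\sum_{j\in T}w_j$. Logarithms are to base $2$ unless written $\ln$.

Let $\nu$ be a measure on the nonempty subsets of $N$, and let $u(S)=\int(1-\varphi_S)\,d\nu$. We call $u$ *balanced* if $u(\{j\})\le1/K$ for every $j$. In that case, for every $w\ge0$,

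$$\int w(T)\,d\nu\le \frac{w(N)}K,\qquad u(N)=\int 1\,d\nu\le\int|T|\,d\nu\le\frac nK.\tag{4}$$

A *$\delta$-table* for $u$ is a list of numbers $\hat u(S)$, one for each $K$-set $S$, with $|\hat u(S)-u(S)|\le\delta$.

**LEMMA 1.** *Let $0<\varepsilon<1$, $K\ge4/\varepsilon$ and $\delta=\varepsilon^2/16$. Suppose that a $\delta$-table for any balanced function can be found from $Q$ of its values. Then a $K$-set of value at least $(1-\varepsilon)Z$ can be found from $Q+O(n^2)$ values of $z$.*

*Proof.* Run $k=\lfloor\varepsilon K/2\rfloor\ge\varepsilon K/4$ steps of the greedy algorithm, obtaining a set $G$. Put $\alpha=\max_j[z(G\cup\{j\})-z(G)]$. Each greedy step gained at least $\alpha$, so $k\alpha\le z(G)\le Z$ and $K\alpha\le4Z/\varepsilon$. If $\alpha=0$, every $K$-set containing $G$ is optimal. Otherwise

$$u(S)=\frac{z(G\cup S)-z(G)}{K\alpha}$$

is balanced. Its measure is $\mu/(K\alpha)$ restricted to the sets that miss $G$.

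Let $\hat S$ have the largest entry in a $\delta$-table for $u$, and let $S^*$ solve (2). Then

$$z(G\cup\hat S)\ge z(G\cup S^*)-2\delta K\alpha\ge(1-\varepsilon/2)Z.$$

By (3), every set $S$ satisfies $\sum_{j\in S}[z(S)-z(S\setminus\{j\})]\le z(S)$. Deleting the element whose loss is least therefore keeps at least the fraction $1-1/|S|$ of the value. Repeated deletion reduces $G\cup\hat S$ to $K$ elements and keeps at least the fraction $K/(K+k)\ge1-\varepsilon/2$. ∎

Values on small sets determine the integrals of polynomials of low degree. The next lemma uses large sets to insert a damping factor.

**LEMMA 2.** *Let $u$ be balanced, $v\in\mathbb R^N_{\ge0}$, $D$ a positive integer and $0<\theta<1$. There are at most $(n+1)^D\lceil n/\theta^2\rceil+1$ sets, depending only on $v$, $D$ and $\theta$, with the following property. For every polynomial $P$ of degree at most $D$, the values of $u$ on these sets determine $\int e^{-v(T)}P(T)\,d\nu$ within $\theta n\max_T|P(T)|$.*

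*Proof.* Form a random set $R$ by including each $j$ independently with probability $1-e^{-v_j}$. Then the mean of $\varphi_R(T)$ is $e^{-v(T)}$. Take $M=\lceil n/\theta^2\rceil$ independent copies $R_1,\dots,R_M$. By Hoeffding's inequality, the probability that

$$\Big|\frac1M\sum_{i=1}^M\varphi_{R_i}(T)-e^{-v(T)}\Big|\le\theta\quad\text{for all }T\subseteq N\tag{5}$$

fails is at most $2^{n+1}e^{-2n}<1$. Fix sets that satisfy (5).

Ask for $u(N)$ and for all $u(R_i\cup A)$ with $|A|\le D$. The polynomial $P$ is a linear combination of the $\varphi_A$ with $|A|\le D$, and

$$\int\varphi_{R_i}\varphi_A\,d\nu=u(N)-u(R_i\cup A).$$

So the integral of $M^{-1}\sum_i\varphi_{R_i}P$ is known exactly. Now apply (4) and (5). ∎

We will use damping factors of the form

$$g(T)=e^{-v(T)}\sum_{i=0}^t\frac{v(T)^i}{i!}.\tag{6}$$

This is the probability that a Poisson variable $X$ of mean $v(T)$ is at most $t$. Markov's inequality, applied to $X$ and to $2^{-X}$, gives

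$$0\le1-g(T)\le\frac{v(T)}{t+1},\qquad g(T)\le2^te^{-v(T)/2}.\tag{7}$$

The sum in (6) is a polynomial of degree at most $t$ and is bounded by $(1+v(N))^t$.

The last preliminary is the standard Chebyshev estimate on which [10] rests.

**LEMMA 3.** *Let $h\ge2$ and $d\ge1$ be integers, and put $\eta=2e^{-2d/\sqrt h}$. There is a univariate polynomial $q$ of degree $d$ with $q(0)=1$, with $|q(y)|\le\eta$ for $1\le y\le h$, and with $|q(y)|\le\eta(8y/h)^d$ for $y>h$.*

*Proof.* Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$, and take

$$q(y)=\mathsf T_d\Big(\frac{h+1-2y}{h-1}\Big)\Big/\mathsf T_d\Big(\frac{h+1}{h-1}\Big).$$

The denominator is at least $\frac12\big(\frac{\sqrt h+1}{\sqrt h-1}\big)^d\ge1/\eta$. For $1\le y\le h$ the numerator is at most $1$ in absolute value. For $y>h$ its argument $\xi$ satisfies $1<|\xi|\le4y/h$, and $|\mathsf T_d(\xi)|\le(2|\xi|)^d$. ∎

## 2. APPROXIMATION SCHEMES

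Truncated inclusion–exclusion can fail for a set $S$ because a few sets $T$ meet $S$ in very many columns. These sets dominate the remainder even when their measure is small. We avoid this by working with a whole family of sets $S$ at a time.

Every family has a sizable subfamily in which a few columns of $S$ are strongly correlated with only a small part of $S$. We apply Lemma 3 to that small part and inclusion–exclusion to the rest. After damping, the remainder is small on average over the subfamily. It can also be measured, so the algorithm knows which sets it has evaluated accurately. It removes those sets and repeats.

Put $L=\log(2n/K)\ge1$. The first lemma is proved by weight doubling, as in Littlestone [11]. Its purpose is similar to that of conditioning in correlation rounding [2].

**LEMMA 4.** *Let $\mathcal F$ be a nonempty family of $K$-sets, $s\ge1$ and $0<\beta<1$. There are a subfamily $\mathcal G$ with $|\mathcal G|\ge\beta^{KL/s}|\mathcal F|$ and positive weights $w$ with $w(N)\le2KL$ such that, for every $U\subseteq N$, the fraction of $S\in\mathcal G$ satisfying*

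$$|S\cap U|>2w(U)+s\tag{8}$$

*is less than $\beta$.*

*Proof.* Start with $\mathcal G=\mathcal F$ and $w_j=K/n$. Suppose that for some $U$ at least the fraction $\beta$ of $\mathcal G$ satisfies (8). Keep only those members of $\mathcal G$, and then double $w_j$ for each $j\in U$. Repeat as long as possible.

For a set $S$ that is still in $\mathcal G$, consider

$$\Psi(S)=\sum_{j\in S}\log w_j-w(N).$$

Initially $\Psi(S)=-KL$. Since $\log y\le y$, we always have $\Psi(S)\le0$. A step raises $\Psi(S)$ by $|S\cap U|-w(U)>w(U)+s$, where $w$ denotes the weights before the step. Hence there are at most $KL/s$ steps, and together they raise $w(N)$ by at most $KL$. ∎

Fix positive integers $s$ and $\ell$, and apply Lemma 4 with

$$\beta=\frac1{4n(n+1)^\ell}.\tag{9}$$

Let $p(A)$ be the fraction of members of $\mathcal G$ that contain $A$, and define

$$U(A)=\{j\notin A:\ p(A\cup\{j\})>4w_j\,p(A)\}.$$

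These sets play a role like that of the containers of [1]. Call $S\in\mathcal G$ *regular* if $|S\cap U(A)|\le3s$ for every $A\subseteq S$ with $|A|<\ell$.

Call a set $A=\{a_1>a_2>\dots>a_i\}$ a *chain* if

$$a_k\notin U(\{a_1,\dots,a_l\})\quad\text{whenever }0\le l<k\le i.$$

The empty set is a chain. Let $Y_S=\sum x_A$, where the sum is over the chains $A\subseteq S$ of size $\ell$.

**LEMMA 5.**

(a) *At least three quarters of the members of $\mathcal G$ are regular.*

(b) *For every $T\subseteq N$, the average of $Y_S(T)$ over $S\in\mathcal G$ is at most $(4w(T))^\ell/\ell!$.*

*Proof.* (a) Fix $A$ with $|A|<\ell$ and write $U=U(A)$. We claim that the fraction of $S\in\mathcal G$ with $A\subseteq S$ and $|S\cap U|>3s$ is at most $\beta K$. This is clear if $p(A)<\beta K$, so suppose that $p(A)\ge\beta K$.

Consider the members of $\mathcal G$ that contain $A$. By the definition of $U$, the average of $|S\cap U|$ over them is at least $4w(U)$. By Lemma 4, at most the fraction $\beta/p(A)\le1/K$ of them satisfy (8). The same average is therefore at most $2w(U)+s+1$. It follows that $2w(U)\le s+1\le2s$. Thus $|S\cap U|>3s$ implies (8), and the claim follows from Lemma 4.

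There are at most $(n+1)^\ell$ choices of $A$, and $(n+1)^\ell\beta K\le1/4$.

(b) Adding the elements of a chain $A$ in decreasing order shows that $p(A)\le\prod_{j\in A}4w_j$. The average in question is the sum of $p(A)$ over the chains $A\subseteq T$ of size $\ell$. It is therefore at most

$$\sum_{A\subseteq T,\ |A|=\ell}\ \prod_{j\in A}4w_j\le\frac{(4w(T))^\ell}{\ell!}.\qquad∎$$

The next lemma is a form of inclusion–exclusion in which only chains appear. The cancellation is in the spirit of Whitney's broken circuit expansion [16].

**LEMMA 6.** *Let $0<\delta<1$. For each regular $S$ one can construct, without using any function values, a polynomial $P_S$ such that*

$$|1-\varphi_S(T)-P_S(T)|\le Y_S(T)+\frac{\delta}{8n}\quad\text{for all }T\subseteq N.\tag{10}$$

*Its degree is at most $\ell+d$, where $d=\big\lceil\frac12\sqrt{3s\ell}\,\ln\big(16n(n+1)^\ell/\delta\big)\big\rceil$.*

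*Proof.* For a chain $A\subseteq S$, let $F(A)$ be the set of $j\in S$ that are smaller than every element of $A$ and for which $A\cup\{j\}$ is a chain. For $j\in F(A)$, write $F(A)_{<j}$ for the set of elements of $F(A)$ smaller than $j$. The definition of a chain gives

$$F(\emptyset)=S\setminus U(\emptyset),\qquad F(A\cup\{j\})=F(A)_{<j}\setminus U(A\cup\{j\}).$$

Collect the columns that are removed along the way by setting

$$H(\emptyset)=S\cap U(\emptyset),\qquad H(A\cup\{j\})=H(A)\cup\big(F(A)_{<j}\cap U(A\cup\{j\})\big).$$

Then $H(\emptyset)\cup F(\emptyset)=S$, and

$$H(A\cup\{j\})\cup F(A\cup\{j\})=H(A)\cup F(A)_{<j}.\tag{11}$$

Classifying $T$ by its smallest element in $F(A)$ gives

$$\varphi_{F(A)}=1-\sum_{j\in F(A)}x_j\,\varphi_{F(A)_{<j}}.$$

Multiply by $x_A\varphi_{H(A)}$ and write $W_A=x_A\varphi_{H(A)\cup F(A)}$. By (11),

$$W_A=x_A\varphi_{H(A)}-\sum_{j\in F(A)}W_{A\cup\{j\}}.$$

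Each nonempty chain in $S$ arises in exactly one way as $A\cup\{j\}$ with $j\in F(A)$. Starting from $W_\emptyset=\varphi_S$ and substituting $\ell$ times, we obtain

$$\varphi_S=\sum_{|A|<\ell}(-1)^{|A|}x_A\varphi_{H(A)}+(-1)^\ell\sum_{|A|=\ell}W_A,\tag{12}$$

where both sums are over chains in $S$. The last sum lies between $0$ and $Y_S$.

The set $H(A)$ lies in the union of the sets $S\cap U(A')$ over the $|A|+1$ initial segments $A'$ of the chain $A$. Since $S$ is regular, $|H(A)|\le3s\ell$ whenever $|A|<\ell$. Take $q$ from Lemma 3 with $h=3s\ell$ and the stated $d$. For these $A$ and every $T$,

$$\big|\varphi_{H(A)}(T)-q(|T\cap H(A)|)\big|\le\frac{\delta}{8n(n+1)^\ell}.$$

The first sum in (12) has at most $(n+1)^\ell$ terms. Therefore

$$P_S=1-\sum_{|A|<\ell}(-1)^{|A|}x_A\;q\Big(\sum_{j\in H(A)}x_j\Big)$$

satisfies (10). ∎

**THEOREM 1.** *For every $0<\varepsilon<1$ there is a deterministic black-box algorithm for (2) that has performance measure at least $1-\varepsilon$ and uses $2^{O(\varepsilon^{-3}K^{1/3}\log^{7/2}n)}$ function values. The implied constant is absolute.*

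*Proof.* If $K<4/\varepsilon$, evaluate every $K$-set. Otherwise, by Lemma 1, it suffices to find a $\delta$-table for a balanced function $u$, where $\delta=\varepsilon^2/16$. Put

$$s=\lceil K^{2/3}\rceil,\qquad t=\lceil256L/\delta\rceil,\qquad\ell=t+\lceil\log(32n/\delta)\rceil.$$

Thus $\ell=O(\delta^{-1}\log n)$.

*The algorithm.* Let $\mathcal F$ be the family of $K$-sets that have no entry yet. While $\mathcal F$ is nonempty, perform the following phase.

1. Find $\mathcal G$ and $w$ by Lemma 4, with $\beta$ given by (9). Let $g$ be the function (6) with $v=16w$.
2. By one application of Lemma 2, estimate
$$I_S=\int gP_S\,d\nu\quad\text{and}\quad J_S=\int gY_S\,d\nu$$
within $\delta/8$, for all regular $S\in\mathcal G$.
3. For each regular $S$ whose estimate of $J_S$ is at most $\delta/4$, enter the estimate of $I_S$ as $\hat u(S)$ and remove $S$ from $\mathcal F$.

*The entries are correct.* By (10),

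$$|1-\varphi_S-gP_S|\le(1-g)+gY_S+\frac\delta{8n}.$$

By (4) and (7),

$$\int(1-g)\,d\nu\le\frac{v(N)}{K(t+1)}\le\frac{32L}{t+1}\le\frac\delta8.$$

The total measure is at most $n$, so $|u(S)-I_S|\le\delta/4+J_S$. A set that receives an entry has $J_S\le3\delta/8$. Its entry is therefore in error by at most $\delta/4+3\delta/8+\delta/8<\delta$.

*Each phase removes at least half of $\mathcal G$.* Fix $T$ and write $\lambda=v(T)$. By Lemma 5(b), the average of $g(T)Y_S(T)$ over $S\in\mathcal G$ is at most

$$4^{-\ell}\,\frac{\lambda^\ell}{\ell!}\,e^{-\lambda}\sum_{i=0}^t\frac{\lambda^i}{i!}
=4^{-\ell}\sum_{i=0}^t\binom{\ell+i}{i}\frac{e^{-\lambda}\lambda^{\ell+i}}{(\ell+i)!}
\le4^{-\ell}2^{\ell+t}\le\frac\delta{32n}.$$

Here we used $\binom{\ell+i}i\le2^{\ell+t}$ and the fact that Poisson probabilities sum to at most $1$. Integrating shows that the average of $J_S$ over $\mathcal G$ is at most $\delta/32$. Hence at least three quarters of the members of $\mathcal G$ have $J_S\le\delta/8$. By Lemma 5(a), at least half of the members are regular and satisfy this inequality. All of these are removed in step 3.

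*The number of values.* Each phase removes at least the fraction $\rho=\frac12\beta^{KL/s}$ of $\mathcal F$. Initially $|\mathcal F|\le2^n$, so there are at most $\lceil n/\rho\rceil$ phases. The logarithm of this number is

$$O\big((K/s)L\ell\log n\big)=O(\delta^{-1}K^{1/3}\log^3n).$$

In step 2, each integrand is $e^{-v(T)}$ times a polynomial of degree at most

$$D=t+\ell+d=O(\sqrt s\,\ell^{3/2}\log n).$$

By (10), $|P_S|$ and $Y_S$ are at most $n^\ell+2$. These polynomials are therefore bounded by $(1+32KL)^t(n^\ell+2)=n^{O(\ell)}$, and Lemma 2 can be applied with $\theta=n^{-O(\ell)}$. A phase thus uses $n^{O(D)}$ values. The logarithm of this number is $O(\delta^{-3/2}K^{1/3}\log^{7/2}n)$. Multiplying by the number of phases proves the theorem. ∎

When $K$ is large, (4) shows that large sets $T$ have little measure. One damping factor then suffices.

**THEOREM 2.** *For every $0<\varepsilon<1$ there is a deterministic black-box algorithm for (2) that has performance measure at least $1-\varepsilon$ and uses $2^{O(\varepsilon^{-2}(n/K)^{1/2}\log^2n)}$ function values.*

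*Proof.* As before, it suffices to find a $\delta$-table for a balanced $u$, with $\delta=\varepsilon^2/16$. Put

$$r=\lceil4n/(K\delta)\rceil,\qquad h=8r,\qquad d=\big\lceil\tfrac12\sqrt h\,\ln(8n/\delta)\big\rceil.$$

Take $q$ from Lemma 3, so that $\eta\le\delta/(4n)$. Let $g$ be the function (6) with $t=d$ and $v_j=d/r$ for all $j$. By (4) and (7), $\int(1-g)\,d\nu\le n/(Kr)\le\delta/4$.

Fix $S$ and let $y=|T\cap S|$. If $1\le y\le h$, then $g|q(y)|\le\eta$. If $y>h$, put $\xi=y/r>8$. Since $v(T)\ge d\xi$, Lemma 3 and (7) give

$$g|q(y)|\le\eta\,(2\xi e^{-\xi/2})^d\le\eta.$$

Since $q(0)=1$, it follows that for every $T$

$$\big|1-\varphi_S-g\,(1-q(y))\big|\le(1-g)+\eta.$$

So $\int g\,(1-q(|T\cap S|))\,d\nu$ is within $\delta/2$ of $u(S)$.

The integrand is $e^{-v(T)}$ times a polynomial of degree at most $2d$ that is bounded by $(1+dn)^d(1+n^d)$. One application of Lemma 2 estimates all of these integrals within $\delta/2$. The logarithm of the number of values used is

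$$O(d\log(n/\delta))=O\big(\delta^{-1}(n/K)^{1/2}\log^2n\big).\qquad∎$$

Use Theorem 1 when $K\le n^{3/5}$ and Theorem 2 otherwise. This gives a bound that is independent of $K$.

**COROLLARY 1.** *For every $0<\varepsilon<1$ there is a deterministic black-box algorithm for (2) that has performance measure at least $1-\varepsilon$ and uses $2^{O(\varepsilon^{-3}n^{1/5}\log^{7/2}n)}$ function values, for every $K$ and every non-negative matrix $C$.*

For the largest values of $K$, exact function values can be used to sample from $\nu$. The sampling proceeds one column at a time, like the reconstruction in [3].

**THEOREM 3.** *For every $0<\varepsilon<1$ there is a randomized black-box algorithm for (2) that uses $n^4\,2^{O(n/(\varepsilon^2K))}$ function values and, with probability at least $1-2^{-n}$, finds a $K$-set of value at least $(1-\varepsilon)Z$. For fixed $\varepsilon$ and $K\ge n/\log n$, the number of values is polynomial in $n$.*

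*Proof.* If $K<4/\varepsilon$, the bound allows us to evaluate all subsets. Otherwise we find a $\delta$-table for a balanced $u$, with $\delta=\varepsilon^2/16$. We may assume that $u(N)>0$. For disjoint sets $A$ and $B$,

$$\nu\{T:A\subseteq T,\ T\cap B=\emptyset\}=\sum_{A'\subseteq A}(-1)^{|A'|}\,[u(N)-u(A'\cup B)].\tag{13}$$

Using (13), draw $T$ from $\nu/u(N)$ by deciding for $j=1,\dots,n$ in turn whether $j\in T$, with the correct conditional probability. Abandon the draw once more than $r=\lceil2n/(K\delta)\rceil$ columns have been included. A draw takes $O(n2^r)$ values. By (4), the abandoned sets have measure at most $\delta/2$.

Make $\lceil4n^3/\delta^2\rceil$ independent draws. Let $\hat u(S)$ be $u(N)$ times the fraction of the draws that are completed and meet $S$. The mean of $\hat u(S)$ is within $\delta/2$ of $u(S)$. Since $u(N)\le n$, Hoeffding's inequality shows that $\hat u(S)$ differs from its mean by more than $\delta/2$ with probability at most $2e^{-2n}$. The probability that this happens for some $S$ is at most $2^{n+1}e^{-2n}\le2^{-n}$. ∎

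## 3. ALGORITHMS THAT CHOOSE THEIR SETS IN ADVANCE

Call a black-box algorithm *nonadaptive* if the sets that it evaluates depend only on $n$ and $K$. The sets may have any size, and the output may be any function of their values. The approximation scheme obtained from [10] is nonadaptive. We show that the power $K^{1/2}$ in its exponent is necessary for deterministic schemes of this kind.

The following pair of distributions is essentially Špalek's dual polynomial for the OR function [13]. We include the calculation.

**LEMMA 7.** *Let $B$ be a set of $K\ge4$ elements and $d=\lfloor\sqrt K\rfloor$. There are random subsets $X_0$ and $X_1$ of $B$, each with a permutation-invariant distribution, such that*

(a) $\Pr[X_0=\emptyset]\ge1/9$, $\ \Pr[X_1=\emptyset]=0$ *and* $\Pr[|X_1|=1]\ge2/9$;

(b) $\Pr[X_0\cap A=\emptyset]=\Pr[X_1\cap A=\emptyset]$ *for every $A\subseteq B$ with $|A|\le d$.*

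*Proof.* Let $\Lambda=\{0,1,4,\dots,d^2\}\cup\{2\}$. For $y\in\Lambda$, let $\psi(y)$ be proportional to $1/\prod_{y'\in\Lambda\setminus\{y\}}(y-y')$, scaled so that $\psi(0)=1$. These are the weights of a divided difference on $d+2$ points. They alternate in sign, and $\sum_y\psi(y)f(y)=0$ for every polynomial $f$ of degree at most $d$. For $1\le i\le d$,

$$|\psi(i^2)|=\frac{(d!)^2}{(d+i)!\,(d-i)!}\cdot\frac4{|i^2-2|}\le\frac4{|i^2-2|}.$$

In particular, $\psi(1)=-4d/(d+1)\le-2$.

Since $\sum_{i\ge1}1/|i^2-2|\le2$, we have $\sum_{i=0}^d|\psi(i^2)|\le9$. Since $\sum_y\psi(y)=0$, also $|\psi(2)|\le9$. Thus the positive and negative parts of $\psi$ have the same total $\sigma\le9$.

Divide these two parts by $\sigma$ and use them as the distributions of $|X_0|$ and $|X_1|$, respectively. Given its size, choose each set uniformly. This proves (a). A uniform $y$-subset of $B$ misses $A$ with probability $\binom{K-y}{|A|}/\binom K{|A|}$. This is a polynomial in $y$ of degree $|A|$, which proves (b). ∎

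**THEOREM 4.** *Let $K\ge4$ and $n\ge30K^2$. A deterministic nonadaptive black-box algorithm for (2) that uses at most $\frac14e^{\lfloor\sqrt K\rfloor}$ function values has performance measure at most $241/243$.*

*Proof.* Let $d=\lfloor\sqrt K\rfloor$. Call an evaluated set *large* if it has more than $4Kd$ elements, and *small* otherwise.

Choose two disjoint $K$-sets $B_1,B_2$ at random. A given one of them meets a given small set in at least $d$ elements with probability at most

$$\binom{4Kd}{d}\Big(\frac Kn\Big)^d\le\Big(\frac{4eK^2}n\Big)^d\le e^{-d}.$$

We can therefore fix $B_1$ and $B_2$ so that each meets every small set in fewer than $d$ elements.

Next form a random set by including each column independently with probability $1/(4K)$. It misses a given large set with probability at most $e^{-d}$. So it meets all of the large sets with probability at least $3/4$. Let $R$ be this random set conditioned on that event. For every $K$-set $S$,

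$$\Pr[R\cap S\ne\emptyset]\le\frac{1/4}{3/4}=\frac13.$$

We define two instances, numbered $i=1,2$. In instance $i$, let $T$ be the union of three independent sets: $R$, a copy of $X_1$ in $B_i$, and a copy of $X_0$ in $B_{3-i}$. Put $z_i(S)=\Pr[T\cap S\ne\emptyset]$. By the remark after (3), $z_i$ has the form (1). Its optimal value is $z_i(B_i)=1$.

Both functions equal $1$ on every large set, and they agree on every small set by Lemma 7(b). The algorithm therefore returns the same set $S$ in both instances. For some $i$ we have $|S\cap B_i|\le K/2$. In that instance the copy of $X_1$ misses $S$ with probability at least $\frac29\cdot\frac12=\frac19$. Hence

$$1-z_i(S)\ge\frac23\cdot\frac19\cdot\frac19=\frac2{243}.\qquad∎$$

Take $K=\lfloor\sqrt{n/30}\rfloor$ and fix $\varepsilon<2/243$. By Theorem 4, a deterministic nonadaptive algorithm needs $2^{\Omega(n^{1/4})}$ values to reach performance measure $1-\varepsilon$. By Theorem 1, an adaptive algorithm reaches it on the same instances with $2^{\tilde O(n^{1/6})}$ values.
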